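# Dictionary Learning with Fewer Signals than Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract** Au-Yeung and Zanotti study signals $Y=DX$ in which the $r$ atoms of $D$ are unit vectors in $\mathbb R^d$ and the coefficients are integers, one of which dominates each signal. We ask whether such a dictionary can be learned from fewer than $r$ signals. It can, and the exact number needed is $r-\lceil r/d\rceil+1$. For a generic dictionary, we characterize the integer matrices $X$ for which the factorization is unique. Random spiked signals of at least logarithmic sparsity meet this criterion at exactly the stated number. When the spike and the dimension are large enough, a polynomial-time algorithm recovers both factors from $r-(1-\varepsilon)r/d$ signals.

**Keywords** Dictionary learning · Sample complexity · Identifiability

## 1 Introduction and Motivation

A dictionary of $r$ atoms is normally learned from many more than $r$ signals, and $r$ looks like an absolute lower bound. With fewer signals, the linear system $Y=DX$ does not determine $D$ even when $X$ is known. A small example shows what this reasoning overlooks.

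**Example 1** Let $a_1,a_2,a_3$ be distinct unit vectors in the plane, and observe $y_1=a_1-a_3$ and $y_2=a_2-a_3$. Then $-a_3$ is the circumcenter of the triangle $0,y_1,y_2$, so two signals reveal three atoms. This argument uses the coefficients. Theorem 1 shows that they need not be supplied: for generic atoms, no other three unit vectors produce $y_1,y_2$ with any integer coefficients, apart from changes of order and sign.

**Dictionary learning.** Let $D\in\mathbb R^{d\times r}$ have columns $a_1,\dots,a_r$, and let $X$ have columns $x_1,\dots,x_n$ and rows $\xi_1^T,\dots,\xi_r^T$. We observe the signals $y_i=Dx_i$, that is,
$$Y=DX=\sum_{j=1}^r a_j\xi_j^T .$$
For $J\subseteq[r]=\{1,\dots,r\}$, the rows indexed by $J$ form the matrix $X_J$.

In the spiked model of Au-Yeung and Zanotti (2020), each $x_i$ has one entry $\beta$ and $s-1$ entries $\pm\alpha$, where $\alpha$ and $\beta$ are integers. No atom is dominant in more than $\gamma$ signals. An atom is estimated from the cluster of signals that it dominates, and their experiments use $4\le\gamma\le8$ and $n=\gamma r$.

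What happens if $\gamma=1$ and we stop collecting data before every atom has had its turn? Some atoms then dominate no signal, and $X$ has rank less than $r$. We show that the whole dictionary can still be recovered.

Both the unit lengths and the integer coefficients are needed. If either condition is dropped, then $n\le r$ signals, suitably scaled, serve as their own dictionary.

### 1.1 Main Contributions

Put
$$n_*=r-\lceil r/d\rceil+1 .$$
Thus $n_*<r$ exactly when the dictionary is overcomplete. In the plane, $n_*$ is about $r/2$. Our results are stated precisely in Sect. 6.

1. For a generic dictionary and any integer matrix $X$, the factorization is unique if and only if $d\cdot\operatorname{rank}X_J>(d-1)|J|$ for every nonempty $J$. The least possible number of signals is therefore $n_*$ (Theorem 1).
2. In the spiked model with $s\ge C\log r$ and $d\le r/(C\log r)$, uniqueness fails with $n_*-1$ signals and holds with high probability with $n_*$ signals (Theorem 2).
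3. Under further conditions on the parameters, $r-(1-\varepsilon)r/d$ signals suffice for recovery in polynomial time (Theorem 3). The saving over $r$ is optimal up to the factor $1-\varepsilon$.

### 1.2 Model Assumptions

The first three assumptions hold throughout.

**(M1)** $d\ge2$, and $\|a_j\|=1$ for all $j$.

**(M2)** $X$ has integer entries, and $Y=DX$ is observed without noise.

**(M3)** $D$ is *generic*: every polynomial with rational coefficients that vanishes at $D$ vanishes on $(S^{d-1})^r$. Equivalently, the field $\mathbb Q(D)$ generated by the entries has transcendence degree $r(d-1)$. Almost every dictionary is generic.

We call $(D,X)$ *identifiable* if every factorization $Y=D'X'$ with at most $r$ unit atoms and integer coefficients comes from $(D,X)$ by permuting the atoms and changing their signs. No sparsity, genericity or size bound is imposed on $(D',X')$.

The next assumption is used in Theorems 2 and 3, and the last only in Theorem 3.

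**(M4)** $X$ is drawn from the spiked process of Sect. 3.

**(M5)** The atoms are independent, uniform on the sphere, and independent of $X$. We have $\gamma=1$ and $\alpha,\beta>0$. For a fixed rational $\varepsilon\in(0,1)$ and a sufficiently large $C=C(\varepsilon)$,
$$C\log r\le s\le (r/C)^{1/3},\qquad \beta\ge C\alpha\sqrt s,\qquad C(\beta/\alpha)^4\log r\le d\le \frac{r}{C\log r},$$
$$0\le k:=r-n\le(1-\varepsilon)\,r/d .$$

These conditions imply $d\ge C\log^3r$, and they allow $d$ to be of that order. The conditions $s^3\lesssim r$ and $\beta\gtrsim\alpha\sqrt s$ also appear in Au-Yeung and Zanotti (2020).

### 1.3 Related Work

Au-Yeung and Zanotti (2020) give an approximate recovery guarantee from order $r^2\log r$ signals. Their method builds on the correlation clustering of Agarwal et al. (2014); see also Arora et al. (2014). For square dictionaries, the work begun by Spielman et al. (2012) reached order $r\log r$ (Adamczak 2016; Błasiok and Nelson 2016). The recent method of Christie et al. (2026) recovers $X$ and then inverts $XX^T$.

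Uniqueness with real coefficients is studied by Hillar and Sommer (2015), Sitharam et al. (2018), and Cohen and Gillis (2019). Discrete coefficients are exploited in finite-alphabet source separation (Behr and Munk 2017) and in the hidden subset sum problem (Nguyen and Stern 1999; Coron and Gini 2020). To our knowledge, every previous guarantee for recovering both factors requires $n\ge r$.

The proof of Theorem 1 borrows from rigidity theory. The degree argument for necessity is that of Hendrickson (1992). The principle that two realizations of generic data share their normal vectors is due to Connelly (2005); see also Gortler et al. (2010). Our criterion resembles the redundant packing condition of Connelly et al. (2013), and recovering $X$ is analogous to recovering a graph from unlabeled distances (Gortler et al. 2019). The sum of square roots in our proof is a signed version of the support function of a discotope (Gesmundo and Meroni 2021).

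Algorithm 1 is a variant of the common-neighbor clustering cited above. The weights in Algorithm 2 give an approximate form of the position of Forster (2002). We find them by lowering large leverage scores, as in Cohen et al. (2015).

## 2 Recovering Atoms That Never Dominate

The algorithms are given $Y,r,s,\alpha,\beta$ and $\varepsilon$. The first finds the coefficients without estimating any atom.

**Algorithm 1** (recovering $X$)

1. Call two distinct signals $i,i'$ *adjacent* if $|\langle y_i,y_{i'}\rangle|>\alpha^2/2$.
2. For each pair $i\ne i'$, let $W(i,i')$ be the set of their common neighbors. Let $\widehat T(i,i')$ consist of the signals adjacent to at least $s/4$ members of $W(i,i')$.
3. Keep the distinct inclusion-minimal sets among the nonempty $\widehat T(i,i')$.
4. For each such set $T$, fix $i_0\in T$ and output a row supported on $T$. Its entry at $i$ has magnitude $\beta$ if $|\langle y_i,y_h\rangle|>2\alpha^2$ for most $h\in T$, and magnitude $\alpha$ otherwise. Its sign is the majority sign of $\langle y_i,y_h\rangle\langle y_{i_0},y_h\rangle$ over $h\in T$.

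Order and sign the rows so that $X_{ii}=\beta$ for $i\le n$. Let $A$ consist of the first $n$ rows and $B$ of the last $k$. Let $U\in\mathbb R^{d\times k}$ hold the last $k$ atoms, which are never dominant. If $b_j$ and $\kappa_j$ denote the columns of $YA^{-1}$ and $-BA^{-1}$, then
$$a_j=b_j+U\kappa_j\qquad(j\le n).\tag{1}$$
The unit lengths give $n$ quadratic equations for the $dk$ entries of $U$:
$$2\langle b_j,U\kappa_j\rangle=1-\|b_j\|^2-\|U\kappa_j\|^2.\tag{2}$$
The spike makes most $\kappa_j$ short, so most of these equations are nearly linear.

**Algorithm 2** (recovering $D$) If $k=0$, return $YA^{-1}$. Otherwise put
$$\rho=\frac{\varepsilon}{120\sqrt d},\qquad \theta=\frac1{(1+\varepsilon/4)d},\qquad S=\{j\le n:\|\kappa_j\|\le\rho/2\}.$$

1. Start with $w_j=1$ for $j\in S$, and write $M=\sum_{j\in S}w_j\kappa_j\kappa_j^T$. While some $j$ has $w_j\kappa_j^TM^{-1}\kappa_j>\theta$, multiply the first such $w_j$ by $1-\varepsilon/10$ and update $M$.
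2. Let $\Omega=\{V\in\mathbb R^{d\times k}:\|V\kappa_j\|\le\rho\text{ for all }j\in S\}$. Starting from $U_0=0$, compute
$$U_{t+1}=\arg\min_{V\in\Omega}\sum_{j\in S}w_j\Big(2\langle b_j,V\kappa_j\rangle-1+\|b_j\|^2+\|U_t\kappa_j\|^2\Big)^2 .$$
3. Substitute the last iterate into (1) to obtain the other atoms.

The coefficients are never updated, so there is no alternation between $D$ and $X$.

## 3 Data Generating Process

Fix nonzero integers $\alpha,\beta$, a sparsity $s\le r$, and any map $\pi:[n]\to[r]$. The columns of $X$ are independent. Column $i$ has the entry $\beta$ in position $\pi(i)$. It has entries $\pm\alpha$, with independent fair signs, on a uniformly random subset of $[r]\setminus\{\pi(i)\}$ of size $s-1$. Its other entries are zero.

This is the process of Au-Yeung and Zanotti, conditioned on the dominant positions. The case $\gamma=1$ means that $\pi$ is injective.

Signal $i$ *uses* atom $j$ if $X_{ji}\ne0$, and $T_j$ denotes the set of signals that use $j$. An event holds *with high probability* if it fails with probability $O(1/r)$. In such statements we may assume that $r$ is large.

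## 4 Probabilistic Bounds

For $Z\subseteq[r]$, define
$$L=\{v\in\mathbb R^r:v^TX=0\},\qquad \ell(Z)=\dim\{v\in L: v_j=0\text{ for all }j\in Z\}.$$
Our main estimate says that $L$ is well spread over the coordinates. Its first two steps are standard counting arguments from the study of singular random matrices. The second uses an observation of Odlyzko (1988).

**Proposition 1** *There are absolute constants $\delta,C>0$ with the following property. Assume (M4), $s\ge C\log r$ and $r/2\le n\le r$. Put $k=r-n$ and $m=\lceil11\log_2r\rceil$. With high probability:*

*(a) every nonzero $v\in L$ has more than $\delta r$ nonzero entries;*

*(b) every $Z\subseteq[r]$ satisfies $\ell(Z)<m$ or $\ell(Z)\le k-|Z|/2$.*

*Proof* Call a subspace *spread* if all its nonzero vectors have more than $\delta r$ nonzero entries. Put $t=s-1$. Divide the columns into two fixed groups $H_1,H_2$, each of size at least $r/5$.

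*Step 1. With high probability, the orthogonal complement of each group is spread.*

If this fails for a group, its submatrix has a minimal dependent set $J$ of $u\le\delta r$ rows. Some $u-1$ columns of the group determine the dependence $v$ up to scale, and $v$ has support $J$. There are at most $(er/u)^{2u}$ choices of $J$ and these columns. Condition on these columns. For small $\delta$, at least $r/6$ columns of the group remain.

Consider a remaining column $i$. If $J=\{\pi(i)\}$, it is not orthogonal to $v$. Otherwise $|J\setminus\{\pi(i)\}|\ge u/2$, so its random support meets $J$ with probability at least
$$1-e^{-tu/(2r)}\ge\tfrac13\min(1,tu/r).$$
Given that it does, the signs make it nonorthogonal to $v$ with probability at least $1/2$. The failure probability is therefore at most
$$\sum_{1\le u\le\delta r}(er/u)^{2u}\exp\big(-\min(r,tu)/36\big).$$
For small $\delta$ and large $C$, we have $2u\log(er/u)\le\min(r,tu)/72$ throughout the sum. The sum is then at most $re^{-t/72}\le r^{-2}$. This proves Step 1, and (a) follows.

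*Step 2. A column is orthogonal to a fixed spread subspace $E$ of dimension at least $m$ with probability at most $r^{-10}$.*

Draw the $t$ random positions one at a time, and regard each as a coordinate functional on $E$. While these functionals have rank less than $m$, some nonzero $v\in E$ vanishes at all positions drawn. Any position in the support of $v$ raises the rank, and the next draw is such a position with probability at least $(\delta r-1)/r\ge\delta/2$.

For large $C$, the Chernoff bound shows that the rank reaches $m$ except with probability $e^{-\delta t/16}\le r^{-11}$. In that case, fix all signs except those at $m$ positions with independent functionals. At most one of the remaining $2^m$ sign choices makes the column orthogonal to $E$. Since $2^{-m}\le r^{-11}$, Step 2 follows.

*Step 3. Proof of (b).*

Assume the event of Step 1. Fix $Z$, put $z=|Z|$, and let $\mathbb R^Z$ be the coordinate subspace. If the columns have rank $n-q$ modulo $\mathbb R^Z$, then $\ell(Z)=k-z+q$. So (b) fails at $Z$ only if $\ell(Z)\ge m$ and $q>z/2$.

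Call a column *redundant* if it lies in the span of $\mathbb R^Z$, the other group, and the earlier columns of its own group. There are at least $q$ redundant columns. Hence one group has at least $p=\lfloor z/4\rfloor+1$ of them.

Reveal the other group first, and then this group one column at a time. Before each column, let $E$ be the orthogonal complement of $\mathbb R^Z$ and all columns revealed so far. If (b) fails at $Z$, then $E$ is always spread and has dimension at least $m$. By Step 2, the event that $E$ has these two properties and the next column is redundant has conditional probability at most $r^{-10}$.

Summing over the group and the $p$ columns bounds the probability of failure at $Z$ by $2r^{-9p}\le2r^{-9(z+1)/4}$. Finally, $\sum_{z\ge0}r^z\cdot2r^{-9(z+1)/4}=O(r^{-2})$. □

**Lemma 1** *Let the atoms be independent and uniform. For fixed $v\in\mathbb R^r$ and $0<u\le1$,*
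$$P\big(\,\big|\|Dv\|^2-\|v\|^2\big|>u\|v\|^2\big)\le2e^{-u^2d/32}.$$

*Proof* Take $\|v\|=1$, and write $a_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. Put $R=\sum_{j\ne l}v_jv_l\langle g_j,g_l\rangle$ and $\mu=(\mathbb E\|g_1\|)^2\ge d/2$. Then $\mathbb E[R\mid D]=\mu(\|Dv\|^2-1)$.

The matrix of the quadratic form $R$ has trace zero, operator norm at most $1$, and squared Frobenius norm at most $d$. Hence $\mathbb Ee^{\lambda R}\le e^{2\lambda^2d}$ for $|\lambda|\le1/4$. Apply the inequalities of Jensen and Markov with $\lambda=\pm u/8$. □

**Lemma 2** *Under (M4) and (M5), the following hold with high probability.*

*(a) $s/2\le|T_j|\le2s$ for all $j$.*

*(b) For all signals $i,i'$, possibly equal, and all atoms $j$, at most $s/100$ signals use two or more atoms of $Q=\operatorname{supp}x_i\cup\operatorname{supp}x_{i'}\cup\{j\}$.*

*(c) $|\langle y_i,y_{i'}\rangle-\langle x_i,x_{i'}\rangle|\le\alpha^2/4$ for all $i,i'$.*

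*(d) $\|A^{-1}\|\le2/\beta$, $\|BA^{-1}\|\le1$, and $\sum_{j\le n}\|\kappa_j\|^2\le8s\alpha^2k/\beta^2$.*

*Proof* (a) The size $|T_j|$ is a sum of independent indicators with mean between $0.9s$ and $1.1s$. Apply the Chernoff bound.

(b) Condition on $x_i$ and $x_{i'}$. Another signal uses two atoms of $Q$ with probability at most $3s^4/r^2$ if its dominant atom is outside $Q$. The probability is at most $2s^2/r$ for the others, of which there are at most $3s$. The expected count is thus at most $9s^4/r\le9s/C$. By the Chernoff bound, the count exceeds $s/200$ with probability at most $2^{-s/200}$. Add the signals $i,i'$ and take a union bound.

(c) We have $\|x_i\|^2\le2\beta^2$. Apply Lemma 1 to $x_i\pm x_{i'}$ with $u=\alpha^2/(8\beta^2)$, and polarize.

(d) Let $\alpha E$ be $X$ with its dominant entries replaced by zeros. Condition on supports satisfying (a). Then $E$ has independent signs, with at most $2s$ in each row and column. For such a matrix, Bandeira and van Handel (2016, Theorem 3.1 and Corollary 3.2) prove $\mathbb E\|E\|=O(\sqrt s+\sqrt{\log r})$.

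The norm is a convex 1-Lipschitz function of the signs. Talagrand's concentration inequality therefore gives $\|E\|=O(\sqrt s)$ with high probability, so $\|\alpha E\|\le\beta/2$. This gives the first two bounds. The third follows from $\|B\|_F^2\le2s\alpha^2k$. □

## 5 Correlation Threshold

The threshold of Au-Yeung and Zanotti detects a shared dominant atom. Ours is lower, because it must detect any shared atom.

**Proposition 2** *On the event of Lemma 2, Algorithm 1 returns the rows of $X$, up to order and sign.*

*Proof* By (c), signals sharing no atom are not adjacent, and signals sharing exactly one are adjacent. Apply (b) to the support of a signal $h$ together with an atom $j$. This gives two facts:

- If $h\in T_j$, then $h$ is adjacent to all but at most $s/100$ members of $T_j$.
- If $h\notin T_j$, then $h$ is adjacent to at most $s/100$ members of $T_j$.

Fix $i\ne i'$, and let $I$ be the set of atoms they share. All but $s/100$ signals use at most one atom of $\operatorname{supp}x_i\cup\operatorname{supp}x_{i'}$. Such a signal belongs to $W(i,i')$ exactly when it uses an atom of $I$. So $W(i,i')$ differs from $\bigcup_{j\in I}T_j$ in at most $s/100$ elements.

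Together with (a) and the two facts, this shows that $\widehat T(i,i')$ is empty if $I=\emptyset$, equals $T_j$ if $I=\{j\}$, and in all cases contains $T_j$ for each $j\in I$.

By (a) and (b), each $T_j$ contains two signals that share only $j$. Also, distinct clusters meet in at most $s/100$ signals, so none contains another. Step 3 therefore returns exactly $T_1,\dots,T_r$.

Finally, let $i,i_0\in T_j$. All but $s/100$ signals $h\in T_j$ share only $j$ with each of $i$ and $i_0$. For these $h$, the two correlations are within $\alpha^2/4$ of $X_{ji}X_{jh}$ and $X_{ji_0}X_{jh}$. At most one $h$ has $X_{jh}=\beta$, and $\beta\ge3\alpha$. The votes in Step 4 thus return $|X_{ji}|$ and the sign of $X_{ji}X_{ji_0}$. □

## 6 Proofs of the Main Theorems

**Theorem 1** *Under (M1)–(M3), the pair $(D,X)$ is identifiable if and only if*
$$d\cdot\operatorname{rank}X_J>(d-1)|J|\qquad\text{for every nonempty }J\subseteq[r].\tag{3}$$
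*The least $n$ for which an integer matrix satisfies (3) is $n_*$.*

**Theorem 2** *There is an absolute constant $C$ with the following property. Assume (M4), $s\ge C\log r$ and $2\le d\le r/(C\log r)$. If $n<n_*$, then $(D,X)$ is not identifiable for any generic $D$. If $n\ge n_*$, then with high probability $(D,X)$ is identifiable for every generic $D$.*

**Theorem 3** *Under (M4) and (M5), with high probability, Algorithms 1 and 2 recover $X$ exactly and every atom to any prescribed accuracy $\eta$, up to order and sign. The running time, and the number of bits of $Y$ that are read, are polynomial in $r$, $\log\beta$ and $\log(1/\eta)$.*

**Remark 1** Au-Yeung and Zanotti use a coupon collector argument to suggest that order $r\log r$ signals are needed. Each signal supplies $s$ coupons, so this obstruction disappears once $s\ge C\log r$, provided that the nondominant occurrences can be used.

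**Plan of the Proof** For fixed $X$, the possible data form a sum of $r$ spheres in $\mathbb R^{d\times n}$. Under (3), this set has a normal vector $N$ at $Y$ with algebraically independent entries. The number $\langle N,Y\rangle$ is then a sum of $r$ independent square roots, which determine the rows of $X$. Theorem 2 follows by checking (3) with Proposition 1. For Theorem 3, the same proposition supplies weights that make the linear part of (2) well conditioned.

We use the base packing theorem of Edmonds (1965): a finite family $(\kappa_j)_{j\in S}$ in $\mathbb R^{k_0}$ contains $p$ disjoint bases of $\mathbb R^{k_0}$ if and only if
$$|S\setminus Z|\ge p\big(k_0-\dim\operatorname{span}\{\kappa_j:j\in Z\}\big)\qquad\text{for all }Z\subseteq S.\tag{4}$$
In our applications, the $\kappa_j$ are columns of a matrix $K$ whose rows form a basis of $L$. The right side of (4) is then $p\,\ell(Z)$.

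For $J=[r]\setminus Z$ we have $\ell(Z)=|J|-\operatorname{rank}X_J$. Hence (3) is equivalent to
$$r-|Z|>d\,\ell(Z)\qquad\text{for every }Z\subsetneq[r].\tag{5}$$

### 6.1 The Criterion

Let
$$\mathcal T=\Big\{\sum_ju_j\xi_j^T:u_j\perp a_j\Big\}\subseteq\mathbb R^{d\times n}.$$
Its orthogonal complement is $\mathcal N=\{N:N\xi_j\in\mathbb Ra_j\text{ for all }j\}$.

**Proposition 3** *If (3) holds, then $\dim\mathcal T=r(d-1)$, and some $N\in\mathcal N$ has entries that are algebraically independent over $\mathbb Q$.*

*Proof* Put $k_0=\dim L$. Let the rows of $K$ be a rational basis of $L$, and let $\kappa_1,\dots,\kappa_r$ be its columns. Given $\omega\in\mathbb R^r$, the equations $N\xi_j=\omega_ja_j$ say that $NX^T=D\operatorname{diag}(\omega)$. They have a solution exactly when
$$\sum_j\omega_ja_j\kappa_j^T=0.\tag{6}$$

Fix $i$. By (4) and (5), the vectors $\kappa_j$ with $j\ne i$ contain $d$ disjoint bases. Suppose we set $a_j$ equal to the $p$th coordinate vector for all $j$ in the $p$th basis. Then the matrices $a_j\kappa_j^T$, $j\ne i$, span $\mathbb R^{d\times k_0}$. Spanning is the nonvanishing of a minor, so it also holds for the generic $D$.

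It follows that the solutions of (6) form a space of dimension $r-dk_0$, and that for each $i$ some solution has $\omega_i\ne0$. Since $\operatorname{rank}X=r-k_0$,
$$\dim\mathcal N=(r-dk_0)+d(n-r+k_0)=dn-r(d-1).$$
This gives $\dim\mathcal T$.

The space $\mathcal N$ has a basis defined over $\mathbb Q(D)$. Choose $N\in\mathcal N$ whose coordinates in this basis are algebraically independent over $\mathbb Q(D)$. Then $\mathbb Q(D,N)$ has transcendence degree $dn$, and every $\omega_j$ is nonzero. Thus $a_j=\pm N\xi_j/\|N\xi_j\|$ is algebraic over $\mathbb Q(N)$. So $\mathbb Q(N)$ already has transcendence degree $dn$. □

**Proposition 4** *If (3) holds, then $(D,X)$ is identifiable.*

*Proof* Suppose that $Y=\sum_{j\le r'}a'_j\xi_j'^{\,T}$, with $r'\le r$, unit vectors $a_j'$ and integer vectors $\xi_j'$. Define $\mathcal T'$ from this factorization in the same way as $\mathcal T$.

Apply a field derivation $\partial:\mathbb R\to\mathbb R$ entrywise. It annihilates rational numbers, so
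$$\partial a_j\perp a_j,\qquad \partial a_j'\perp a_j',\qquad \sum_j(\partial a_j)\xi_j^T=\partial Y=\sum_j(\partial a_j')\xi_j'^{\,T}.$$
Derivations form a real vector space, and their values on an algebraically independent set can be prescribed freely. By (M3), the matrices $\partial D$ therefore fill the $r(d-1)$-dimensional space $\prod_ja_j^\perp$. Hence $\mathcal T\subseteq\mathcal T'$.

But $\dim\mathcal T'\le r'(d-1)$. By Proposition 3, we conclude that $r'=r$, that every $\xi_j'$ is nonzero, and that $\mathcal T'=\mathcal T$.

Take $N$ from Proposition 3. It is orthogonal to both spaces, so $N\xi_j=\omega_ja_j$ and $N\xi_j'=\omega_j'a_j'$, where $\omega_j=\pm\|N\xi_j\|$ and $\omega'_j=\pm\|N\xi'_j\|$. Computing $\langle N,Y\rangle$ in two ways gives
$$\sum_j\omega_j=\sum_j\omega_j'.\tag{7}$$

We may treat the entries of $N$ as indeterminates. For a nonzero rational $\xi$, the polynomial $\|N\xi\|^2$ is a sum of $d\ge2$ squares of independent linear forms, so it is irreducible over $\mathbb Q$. Nonparallel vectors $\xi$ give nonproportional polynomials. By Kummer theory, the square roots of pairwise nonproportional irreducible polynomials are linearly independent over $\mathbb Q(N)$. Equation (7) therefore holds separately for the terms belonging to each line in $\mathbb Q^n$.

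Condition (3) for $|J|\le2$ shows that the $\xi_j$ span $r$ distinct lines. Each of these lines must contain some $\xi_j'$, and hence exactly one. After relabeling, $\xi_j'=c_j\xi_j$ and $\omega_j'=\omega_j\neq 0$. It follows that $|c_j|=1$ and $a_j'=N\xi_j'/\omega_j'=c_ja_j$. □

**Proposition 5** *If (3) fails, then $(D,X)$ is not identifiable.*

*Proof* If a row of $X$ is zero, its atom can be changed freely. Suppose next that $\xi_i=\pm\xi_j\ne0$ with $i\ne j$. The vector $(a_i\pm a_j)/2$ is a sum of two unit vectors. Use these as atoms in place of $a_i$ and $a_j$, each with the row $2\xi_i$. This preserves $Y$ and increases $\|X\|_F$, so the new factorization is inequivalent.

We may now assume that the rows are nonzero and distinct up to sign. Then no nontrivial signed permutation fixes $X$, so it suffices to find $D'\ne D$ with unit columns and $D'X=DX$. Take $J$ violating (3), and consider
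$$\varphi:(S^{d-1})^J\to\mathbb R^d\otimes\operatorname{span}\{\xi_j:j\in J\},\qquad \varphi\big((u_j)\big)=\sum_{j\in J}u_j\xi_j^T .$$
The dimension of the domain is at least that of the target. By genericity, the differential has its maximal rank at $D_J=(a_j)_{j\in J}$, and so has constant rank nearby. If it is not injective there, the fiber through $D_J$ has positive dimension, and we are done.

Otherwise the two dimensions agree, and $\varphi$ is open near $D_J$. The critical values form a semialgebraic set defined over $\mathbb Q$, which has measure zero by Sard's theorem. They therefore lie in the zero set of a nonzero rational polynomial $P$ on the target. Since $P\circ\varphi$ is not identically zero, genericity shows that $\varphi(D_J)$ is a regular value.

The domain is compact without boundary, and $\varphi$ is not surjective. Its degree modulo two is thus zero, and $\varphi(D_J)$ has a second preimage. □

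*Proof of Theorem 1* Propositions 4 and 5 give the criterion. Taking $J=[r]$ in (3) gives $dn>(d-1)r$, which is equivalent to $n\ge n_*$. For $n=n_*$, the rows $\xi_j=(1,j,\dots,j^{n-1})$ have $\operatorname{rank}X_J=\min(|J|,n)$, and so satisfy (3). □

*Proof of Theorem 2* The negative statement follows from Theorem 1. Adding columns preserves (3), so for the positive statement we may take $n=n_*$. Then $r/2\le n\le r$, and $k=r-n$ satisfies $dk<r$. We check (5) on the event of Proposition 1.

- If $\ell(Z)=0$, there is nothing to prove.
- If $1\le\ell(Z)<m$, then (a) gives $r-|Z|>\delta r\ge dm>d\,\ell(Z)$.
- If $\ell(Z)\ge m$, then (b) and $d\ge2$ give $d\,\ell(Z)\le dk-|Z|<r-|Z|$. □

### 6.2 The Algorithm

Assume (M4), (M5), and the events of Proposition 1 and Lemma 2. Proposition 2 recovers $X$, which settles the case $k=0$. Let $k\ge1$. The order and signs of the last $k$ rows do not affect $S$, the weights, or the vectors $U\kappa_j$.

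**Proposition 6** *The matrix $M$ is positive definite, and Step 1 of Algorithm 2 stops after a number of updates polynomial in $r$ and $\log\beta$.*

*Proof* By Lemma 2(d) and $dk\le r$,
$$r-|S|\le k+\frac{32s\alpha^2k}{\beta^2\rho^2}\le\min(\varepsilon/4,\delta/2)\,r$$
when $C$ is large. Put $p=\lceil(1+\varepsilon/2)d\rceil\le2d$. Then $pk\le(1-\varepsilon/4)r\le|S|$.

The rows of $K=[-BA^{-1},\,I_k]$ form a basis of $L$. We check (4) for $Z\subseteq S$ with $\ell(Z)\ge1$. If $\ell(Z)<m$, Proposition 1(a) gives $|S\setminus Z|\ge\delta r/2\ge pm$. Otherwise Proposition 1(b) gives $p\,\ell(Z)\le pk-|Z|\le|S\setminus Z|$. So $(\kappa_j)_{j\in S}$ contains $p$ disjoint bases, and $M$ is positive definite.

Let $\Delta>0$ be the least absolute determinant of these bases. Let $M_0$ be the initial value of $M$, and put $\tau=\varepsilon/10$. Each update multiplies $\det M$ by $1-\tau w_j\kappa_j^TM^{-1}\kappa_j\le e^{-\tau\theta}$.

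On the other hand, each of the $p$ bases gives $\det M\ge\Delta^2\prod w_j$, with the product taken over that basis. Take the geometric mean of these bounds and use $w_j\le1$. After $t$ updates,
$$\Delta^2\exp\Big(-\frac{t\tau}{(1-\tau)p}\Big)\le\Delta^2(1-\tau)^{t/p}\le\det M\le e^{-t\tau\theta}\det M_0 .$$
Here $(1-\tau)p\ge(1+0.35\varepsilon)d$, while $1/\theta=(1+0.25\varepsilon)d$. Hence $t=O_\varepsilon\big(d\log(\det M_0/\Delta^2)\big)$. This is polynomial, because the $\kappa_j$ are rational vectors of polynomial bit length. □

With the final weights, define
$$\|V\|_M^2=\sum_{j\in S}w_j\|V\kappa_j\|^2=\|VM^{1/2}\|_F^2 .$$

We need the following result of Bandeira et al. (2023, Theorem 2.1). Let $H=H_0+\sum_ig_iH_i$, with deterministic symmetric $h\times h$ matrices $H_i$ and independent standard Gaussians $g_i$. Let $H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Put $\sigma^2=\|\sum_{i\ge1}H_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Then, with probability at least $1-e^{-u^2}$, every eigenvalue of $H$ is within
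$$O\big(\sqrt{v\sigma}\,(\log h)^{3/4}+vu\big)\tag{8}$$
of the spectrum of $H_{\rm free}$. The implied constant is absolute.

**Proposition 7** *With high probability, $U\in\Omega$ and*
$$\sum_{j\in S}w_j\langle a_j,V\kappa_j\rangle^2\ge9\rho^2\|V\|_M^2\qquad\text{for all }V\in\mathbb R^{d\times k}.$$

*Proof* The set $S$ and the weights are functions of $X$, and Proposition 6 used only events that depend on $X$. We condition on $X$ alone, so the atoms remain independent and uniform. Lemma 1 with $u=1$ gives $\|U\kappa_j\|\le\sqrt2\|\kappa_j\|\le\rho$ for all $j\in S$, with high probability. Thus $U\in\Omega$.

Put $q_j=\sqrt{w_j}\,M^{-1/2}\kappa_j$. Then $\sum_jq_jq_j^T=I$ and $\|q_j\|^2\le\theta$. Write $a_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. Let $\Gamma$ be the $|S|\times dk$ matrix with rows $(g_j\otimes q_j)^T$. Thus $\Gamma=\sum_{j,l}g_{jl}F_{jl}$, where $F_{jl}=e_j(e_l\otimes q_j)^T$, and
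$$\sum F_{jl}^TF_{jl}=I,\qquad \sum F_{jl}F_{jl}^T=\operatorname{diag}(d\|q_j\|^2)\preceq(1+\varepsilon/4)^{-1}I .$$

Realize the semicircular family as $c_{jl}+c_{jl}^*$, where the $c_{jl}$ are creation operators on the full Fock space. These are isometries with orthogonal ranges. So $\sum F_{jl}\otimes c_{jl}$ is an isometry, and $\sum F_{jl}\otimes c_{jl}^*$ has norm at most $(1+\varepsilon/4)^{-1/2}\le1-\varepsilon/10$. Their sum $\Gamma_{\rm free}$ therefore satisfies $\Gamma_{\rm free}^*\Gamma_{\rm free}\succeq\tau^2$, where $\tau=\varepsilon/10$.

Consider
$$H=\begin{pmatrix}I&\Gamma\\ \Gamma^T&0\end{pmatrix}.$$
For $|\lambda|<\tau^2/2$, the Schur complement $-\lambda-\Gamma_{\rm free}^*\Gamma_{\rm free}/(1-\lambda)$ is invertible. So $H_{\rm free}$ has no spectrum in $(-\tau^2/2,\tau^2/2)$.

For this matrix, $h\le2r$ and $\sigma=1$. The $F_{jl}$ are orthogonal in the Frobenius inner product, so $v^2\le2/d$. Take $u=\sqrt{\log r}$. Since $d\ge C\log^3r$, the quantity (8) is at most $\tau^2/4$. With high probability, then, $H$ has no eigenvalue in $(-\tau^2/4,\tau^2/4)$.

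An eigenvalue $\mu\geq 0$ of $\Gamma^T\Gamma$ gives an eigenvalue $\lambda\le0$ of $H$ with $\lambda(\lambda-1)=\mu$, and hence $|\lambda|\le\mu$. Thus the least singular value of $\Gamma$ is at least $\tau/2=\varepsilon/20$.

With high probability, also $\|g_j\|\le2\sqrt d$ for all $j$. Apply $\Gamma$ to $VM^{1/2}$, and note that $\varepsilon/(40\sqrt d)=3\rho$. □

*Proof of Theorem 3* Define two maps into $\mathbb R^S$ by
$$(\Lambda V)_j=\sqrt{w_j}\,\langle b_j,V\kappa_j\rangle,\qquad f(V)_j=\tfrac12\sqrt{w_j}\,\big(1-\|b_j\|^2-\|V\kappa_j\|^2\big).$$
Since $\|a_j-b_j\|=\|U\kappa_j\|\le\rho$ for $j\in S$, Proposition 7 gives
$$\|\Lambda V\|\ge2\rho\|V\|_M\qquad\text{for all }V.$$
For $V\in\Omega$, we have $\big|\|V\kappa_j\|^2-\|U\kappa_j\|^2\big|\le2\rho\|(V-U)\kappa_j\|$. Therefore
$$\|f(V)-f(U)\|\le\rho\|V-U\|_M .$$

By construction, $\Lambda U_{t+1}$ is the nearest point to $f(U_t)$ in the convex set $\Lambda\Omega$. By (2), $f(U)=\Lambda U$ belongs to this set. Projection onto a closed convex set does not increase distances, so
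$$2\rho\|U_{t+1}-U\|_M\le\|\Lambda U_{t+1}-\Lambda U\|\le\|f(U_t)-f(U)\|\le\rho\|U_t-U\|_M .$$
The error halves at every step, and $\|U_0-U\|_M\le\sqrt r$. By (1) and $\|\kappa_j\|\le1$, every atom is recovered with error at most
$$2^{-t}\sqrt{r/\lambda_{\min}(M)}.\tag{9}$$
The next section bounds the cost and completes the proof. □

## 7 Computational Requirements

Algorithm 1 makes polynomially many comparisons. Those on which its correctness depends have a margin of at least $\alpha^2/4$, so rounded data suffice.

The vectors $\kappa_j$, the set $S$ and the weights are computed in exact rational arithmetic. By Proposition 6, $M$ has polynomial bit length, so $\log(1/\lambda_{\min}(M))$ is polynomially bounded. By (9), polynomially many iterations reach accuracy $\eta$.

Each iteration minimizes a quadratic whose strong convexity constant is at least $4\rho^2\lambda_{\min}(M)$. The convex set $\Omega$ contains the Frobenius ball of radius $2$ and lies in the ball of radius $\sqrt{r/\lambda_{\min}(M)}$. The ellipsoid method (Grötschel et al. 1988) therefore finds a point of $\Omega$ within $2^{-b}$ of the minimizer, in the norm $\|\cdot\|_M$, in time polynomial in $r$, $\log\beta$ and $b$. It needs the objective, and hence $Y$, to only polynomially many bits.

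The computed errors satisfy $e_{t+1}\le e_t/2+2^{-b}$, so rounding contributes at most $2^{1-b}$ in total. A polynomial value of $b$ suffices.

## 8 Conclusion

With unit atoms and integer coefficients, the number of atoms is not a lower bound on the number of signals. A generic dictionary allows exactly $\lceil r/d\rceil-1$ signals to be saved. Random spiked signals achieve this saving, and under (M5) an efficient algorithm achieves all but an $\varepsilon$ fraction of it.

These results concern noiseless data and generic or random dictionaries. They do not cover a particular structured dictionary, such as a partial cosine transform, and we have not proved stability under noise of inverse polynomial size. We also leave open whether $n_*$ can be reached efficiently in fixed dimension, where the saving is a constant fraction of $r$.
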